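# On price adjustment in risk averse competitive markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Walras tâtonnement in a two-stage market for one good, with quadratic costs and utilities and no trading of risk. The producer has a law-invariant coherent risk measure with bounded densities. Each scenario price adjusts at a speed that depends continuously on the slope of its spot market. We prove a dichotomy. If the producer is risk neutral, or if speeds are inversely proportional to slopes, tâtonnement converges in every market from every starting point. In all other cases it can imitate arbitrary dynamics: any inward-pointing flow on a ball is approximated by the amplitudes of a permanent price oscillation, from an open set of starting points, in some market whose equilibrium is unique. We also give a three-scenario market whose only equilibrium is unstable under equal speeds.

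## 1. Introduction

Electricity producers commit to output before weather and load are known, and can hedge only part of the resulting risk. A common model of this situation is a competitive equilibrium among agents with coherent risk measures [4]. When risk markets are complete, the equilibrium solves a convex planning problem (Ralph and Smeers [14], Philpott, Ferris and Wets [12]). When they are incomplete this link is lost. Equilibria are then computed by complementarity solvers, or by iterations that adjust prices or capacities (see e.g. [8, 10]).

Gérard, Leclère and Philpott [7] studied a very simple market of this kind, with one producer, one consumer and one first-stage decision. They found a two-scenario instance with three equilibria, two of which attract tâtonnement. Multiplicity is also studied by Abada, de Maere d'Aertrycke and Smeers [1]. The example of [7] leaves room to hope that tâtonnement always finds some equilibrium, and that stability in the sense of Samuelson [16] can be used to select among equilibria.

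In this paper we determine when tâtonnement can be relied on in the model of [7], with any finite number of scenarios. We consider all law-invariant coherent risk measures with bounded densities, and all continuous rules that set the speed of a price from the slope of its spot market. Theorem 1 shows that there are two possibilities.

* If the producer is risk neutral, or if each excess demand is divided by the slope of its spot market, every trajectory converges to an equilibrium. This rule needs no information about probabilities or risk preferences.
* For every other pair of a risk measure and a rule, tâtonnement can approximate any inward-pointing flow on a ball of any dimension, in a market with exactly one equilibrium.

The second case includes equal speeds combined with an arbitrarily small weight on average value at risk. The failure to converge survives small changes of the data and occurs for all sufficiently small step sizes. Thus neither uniqueness of equilibrium nor mild risk aversion guarantees convergence, while a rescaling of the speeds does.

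Unstable and arbitrary price dynamics are classical in exchange economies (Scarf [18], and the Sonnenschein–Mantel–Debreu theorem [5]). Saari and Simon [15] showed that effective price mechanisms there need nearly the whole Jacobian of excess demand. Those results rest on income effects. Our market has none, and its scenarios interact through a single scalar decision. Approximation of general dynamics is also known for learning in matrix games [3]. Chaos has been found in autobidding auctions [2] and in risk-sensitive population games [11].

The proof borrows several ideas. Fiedler and Poláčik [6] used pole placement to realize prescribed dynamics through a scalar feedback. Choosing frequencies so that only selected terms survive averaging is familiar from the work of Sussmann and Liu [19]. We also use the decomposition of polynomials into ridge functions [13] and first-order averaging [17]. The new steps are to show that every non-neutral risk measure in our class supplies the required feedback while keeping the equilibrium unique, and that a nonlinearity in two scalar observations suffices in every dimension.

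Section 2 presents the model and the theorem. Section 3 treats the convergent cases and Section 4 the others. Section 5 gives a small market with no stable equilibrium. The markets used in Section 4 are constructed in Appendix A.

### 1.1. Notation

We write $t^\pm=\max(\pm t,0)$, $|\cdot|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The symbol $\partial$ denotes the subdifferential of a convex function or the superdifferential of a concave one. The mean of a $2\pi$-periodic function of $\theta$ is $\langle\cdot\rangle$.

## 2. Statement of problem

### 2.1. Risk measures

Risk measures evaluate profits, so they are concave. Let $Z^{\leftarrow}$ be the quantile function of $Z$. We call $\mathbb F$ *admissible* if

$$\mathbb F[Z]=\inf_{\sigma\in\mathcal S}\int_0^1\sigma(u)Z^{\leftarrow}(u)\,du, \tag{1}$$

where $\mathcal S$ is a nonempty set of nonincreasing probability densities on $(0,1)$, all bounded by one constant $M$. This is Kusuoka's representation [9] of a law-invariant coherent risk measure with bounded densities. Examples are mixtures of expectation and average value at risk, spectral measures with bounded spectrum, and the mean–semideviation of order one. The expectation corresponds to $\mathcal S=\{1\}$.

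On a finite set $\Omega$ with probabilities $p_i>0$, a coherent risk measure has the form $\mathbb F[Z]=\min_{Q\in\mathcal Q}Q\cdot Z$, where $\mathcal Q$ is a compact convex set of probability vectors. A minimizer is a *worst-case measure* for $Z$. For admissible $\mathbb F$,

$$|\mathbb F[Z]-\mathbb F[Z']|\le M\,\mathbb E|Z-Z'|,\qquad Q_i\le Mp_i\quad(Q\in\mathcal Q). \tag{2}$$

The first bound follows from (1). The second follows by applying the first to minus an indicator.

### 2.2. Equilibrium problem

As in [7], a *market* consists of $(\Omega,p)$ and positive numbers $c$ and $c_i,V_i,r_i$, $i\in\Omega$. The producer makes $x$ in advance at cost $cx^2/2$, and a further $x_i$ in scenario $i$ at cost $c_ix_i^2/2$. The consumer obtains utility $V_iy_i-r_iy_i^2/2$ from a quantity $y_i$. No securities are traded.

At prices $\pi\in\mathbb R^\Omega$, the second-stage decisions are $x_i=\pi_i/c_i$ and $y_i=(V_i-\pi_i)/r_i$. The first-stage decision is

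$$x(\pi)=\arg\max_x\Big\{-\frac c2x^2+\mathbb F[Z(\pi,x)]\Big\},\qquad Z_i(\pi,x)=\pi_ix+\frac{\pi_i^2}{2c_i}.$$

It is characterized by

$$cx=Q\cdot\pi\quad\text{for some worst-case measure }Q\text{ for }Z(\pi,x). \tag{3}$$

In particular $|x(\pi)|\le|\pi|/c$. The objective is strongly concave in $x$ and locally Lipschitz in $\pi$, so $x(\cdot)$ is locally Hölder continuous with exponent $1/2$.

Put $a_i=1/c_i+1/r_i$ and $b_i=V_i/r_i$. We call $a_i$ the *slope* of scenario $i$. Excess demand in that scenario is $b_i-a_i\pi_i-x(\pi)$, and an *equilibrium* is a price vector at which all excess demands vanish.

We impose no sign constraints. Equilibria with positive prices are exactly the risk averse equilibria of [7] with positive prices. Remarks 1 and 5 return to this point.

### 2.3. Walras tâtonnement

A *speed rule* is a continuous function $k:(0,\infty)\to(0,\infty)$. The associated tâtonnement is

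$$\dot\pi_i=k(a_i)\big(b_i-a_i\pi_i-x(\pi)\big),\qquad i\in\Omega. \tag{4}$$

Equal speeds, as in [7], correspond to $k\equiv1$. With $x$ frozen, price $i$ relaxes at the rate $a_ik(a_i)$. The right-hand side of (4) is continuous and grows at most linearly, so solutions exist for all time. A *trajectory* is any solution; we never need uniqueness of solutions.

Call $X$ an *inward field* if it is a $C^1$ vector field on some $\mathbb R^d$ with $X(q)\cdot q<0$ for $|q|=1$. Its flow on $\mathbb B$ is denoted by $\phi_t$.

**Definition 1.** Tâtonnement *reproduces $X$ within $\eta$* if there are an affine surjection $(z_0,\dots,z_d):\mathbb R^\Omega\to\mathbb C^{d+1}$, integers $\nu_1,\dots,\nu_d$, a number $\varepsilon>0$ and a compact set $U\subset\mathbb R^\Omega$ with nonempty interior, with the following properties. Put

$$\theta=\arg z_0,\qquad q_h=\operatorname{Re}\big(z_he^{-\mathrm i\nu_h\theta}\big),\quad h=1,\dots,d.$$

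Then $q(U)=\mathbb B$, and every trajectory starting in $U$ satisfies:

(a) during $[0,1/\varepsilon]$, all prices and quantities are positive, $1/2<|z_0|<2$, and $\theta$ increases by more than $2\pi$;

(b) $|q(\pi(t/\varepsilon))-\phi_t(q(\pi(0)))|<\eta$ for $0\le t\le1$;

(c) $\pi(1/\varepsilon)$ lies in the interior of $U$.

By (c), properties (a) and (b) hold on all successive intervals of length $1/\varepsilon$. Prices therefore oscillate forever, and the amplitudes $q_h$ of $d$ harmonics of the oscillation approximately follow $X$.

**Theorem 1.** *Let $\mathbb F$ be an admissible risk measure and $k$ a speed rule.*

*(i) If $\mathbb F$ is the expectation, or if $ak(a)$ is constant, then in every market every trajectory of (4) converges to an equilibrium.*

*(ii) Otherwise, for every inward field $X$ and every $\eta>0$, there is a market with risk measure $\mathbb F$ and exactly one equilibrium in which (4) reproduces $X$ within $\eta$.*

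## 3. Two cases where tâtonnement converges

The next two propositions prove Theorem 1(i). The first is the standard stability argument for a concave planning problem.

### 3.1. Convergence in the risk neutral case

**Proposition 2.** *If $\mathbb F$ is the expectation, the equilibrium is unique and attracts all trajectories.*

*Proof.* Here $x(\pi)=p\cdot\pi/c$, so (4) is affine. The difference $e$ of two trajectories satisfies

$$\frac12\frac d{dt}\sum_i\frac{p_ie_i^2}{k(a_i)}=-\sum_ip_ia_ie_i^2-\frac{(p\cdot e)^2}{c}.$$

Hence the linear part of (4) is exponentially stable. ∎

### 3.2. Convergence in the risk averse case

**Proposition 3.** *Let $\mathbb F$ be any coherent risk measure. If $a_ik(a_i)=\lambda$ for all $i$, then every trajectory converges to an equilibrium.*

*Proof.* Let $\hat\pi_i(u)=(b_i-u)/a_i$. Given a trajectory, define a scalar function $u$ by $\dot u=\lambda(x(\pi(t))-u)$ and $u(0)=0$. Differentiation gives

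$$\pi(t)-\hat\pi(u(t))=e^{-\lambda t}\big(\pi(0)-\hat\pi(0)\big).$$

When $u$ is large and positive, all prices are negative, so $x<0$ by (3) and $\dot u<0$. The symmetric statement holds when $u$ is large and negative. Thus $u$ and $\pi$ are bounded. By Hölder continuity,

$$\dot u=\lambda h(u)+O(e^{-\lambda t/2}),\qquad h(u)=x(\hat\pi(u))-u.$$

Suppose that $I=(\liminf u,\limsup u)$ is nonempty. If $h(u_0)\ne0$ for some $u_0\in I$, then at late times $u$ can cross $u_0$ in only one direction, a contradiction. So $h=0$ on $I$. Then $|\dot u|$ is integrable over the times at which $u\in I$, and $u$ cannot traverse a fixed subinterval infinitely often. This is again a contradiction.

Hence $u$ has a limit $u_\infty$. Since $\dot u\to\lambda h(u_\infty)$, we have $h(u_\infty)=0$, and $\hat\pi(u_\infty)$ is an equilibrium. ∎

**Remark 1.** If $\max_ib_i/a_i<\bar\pi<c\min_ib_i$, then (3) shows that (4) points strictly into the box $[0,\bar\pi]^\Omega$. Prices that start in the box are then positive at all later times. Such a $\bar\pi$ exists in the example of [7] and in that of Section 5.

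**Remark 2.** The proof of Proposition 3 applies unchanged to several producers with different coherent risk measures. One takes $x(\pi)$ to be total first-stage output and $a_i$ to be the total slope.

## 4. Arbitrary dynamics in the remaining cases

Throughout this section, $\mathbb F$ is admissible and differs from the expectation, and $ak(a)$ is not constant.

### 4.1. The producer as a feedback

Fix positive numbers $\bar a_1,\dots,\bar a_n$. A *$\delta$-market* is a market with risk measure $\mathbb F$ such that:

* $\Omega$ is partitioned into nonempty groups $\Omega_0,\dots,\Omega_n$, with slope $1/\delta$ on $\Omega_0$ and slope $\bar a_j$ on $\Omega_j$ for $j\geq1$;
* there is exactly one equilibrium $\pi^*$, and $x(\pi^*)=1$.

We write $\xi(\pi)=(x(\pi)-1)/\delta$. With the convention $v_0=0$, we say that $\pi$ *represents* $v\in\mathbb R^n$ if

$$|\pi_i-\pi_i^*-\delta v_j|\le\delta^{3/2}\qquad(0\le j\le n,\ i\in\Omega_j). \tag{5}$$

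**Proposition 4.** *Let $g\in\mathbb R^n$ satisfy $1+\sum_jg_j/\bar a_j>0$. Let $P_1,\dots,P_n$ be real polynomials in two variables that vanish at the origin, and let $R>0$. There is a constant $C$ such that, for every sufficiently small $\varepsilon>0$, there are $\delta$-markets with $\delta$ arbitrarily small in which*

$$\Big|\xi(\pi)-g\cdot v-\varepsilon\sum_{j=1}^nP_j(v_j,g\cdot v)\Big|\le C\varepsilon^2 \tag{6}$$

*whenever $|v|\le R$ and $\pi$ represents $v$. At all such $\pi$, prices and quantities are positive.*

The proof is in Appendix A.

In a $\delta$-market, let $v_j(\pi)$ be the arithmetic mean of $(\pi_i-\pi_i^*)/\delta$ over $\Omega_j$, for $j\ge1$. Put $k_j=k(\bar a_j)$ and $\lambda_j=\bar a_jk_j$. Then (4) gives

$$\dot v_j=-\lambda_jv_j-k_j\xi(\pi). \tag{7}$$

The residuals $e_i=\pi_i-\pi_i^*-\delta v_j(\pi)$ satisfy

$$\dot e_i=-\lambda_je_i\quad(i\in\Omega_j,\ j\ge1),\qquad \dot e_i=-k(1/\delta)\,(e_i/\delta+\delta\xi)\quad(i\in\Omega_0).$$

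Under (6), $\xi$ is bounded independently of $\delta$. For small $\delta$, therefore, $|e_i|$ is strictly decreasing whenever it equals $\delta^{3/2}$. So if (5) holds initially with $v=v(\pi)$, it holds strictly at later times, for as long as $|v|\le R$.

It remains to choose $g$ and the $P_j$ so that (6) and (7) imitate $X$.

### 4.2. Turning prices into oscillators

By polynomial approximation and Gronwall's inequality, we may assume that $X$ is a polynomial inward field of degree at most $D$, with $D\ge1$. Set

$$n=2d+2,\qquad \nu_h=(2D+3)^h\quad(h=0,\dots,d).$$

Since $ak(a)$ is continuous and not constant, we can choose the $\bar a_j$ so that the rates $\lambda_j$ are distinct. Define $g$ by the partial fraction expansion

$$\frac{\prod_{h=0}^d(s^2+\nu_h^2)}{\prod_{j=1}^n(s+\lambda_j)}=1+\sum_{j=1}^n\frac{g_jk_j}{s+\lambda_j}. \tag{8}$$

Setting $s=0$ gives $1+\sum_jg_j/\bar a_j>0$, as Proposition 4 requires.

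Let $\mathbf k=(k_j)$, $\Lambda=-\operatorname{diag}(\lambda_j)-\mathbf kg^{\mathsf T}$ and $u=\xi-g\cdot v$. Then (7) reads $\dot v=\Lambda v-\mathbf ku$. By (8), the vector with entries $k_j/(\mathrm i\nu_h+\lambda_j)$ is an eigenvector of $\Lambda$ for the eigenvalue $\mathrm i\nu_h$. Let $E_h$ be its multiple whose first entry is $1$.

The $n$ eigenvalues $\pm\mathrm i\nu_h$ are distinct, so $v=\sum_{h=0}^d\operatorname{Re}(z_hE_h)$ defines coordinates $z\in\mathbb C^{d+1}$. Writing $-\mathbf k=\sum_h\operatorname{Re}(\beta_hE_h)$, we obtain

$$\dot z_h=\mathrm i\nu_hz_h+\beta_hu. \tag{9}$$

No $\beta_h$ vanishes. Otherwise $\mathbf k$ would lie in a proper $\Lambda$-invariant subspace, which would then also be invariant under $\operatorname{diag}(\lambda_j)$. The Vandermonde determinant rules this out.

The nonlinear part of the feedback will depend only on

$$\psi=v_1+\mathrm i(\lambda_1v_1+k_1\,g\cdot v),$$

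which is a linear function of $(v_1,g\cdot v)$. Since $\psi=v_1-\mathrm i(\Lambda v)_1$, we have

$$\psi=z_0+\sum_{h=1}^d(\operatorname{Re}z_h+\mathrm i\nu_h\operatorname{Im}z_h).$$

We use $z_0$ as a clock and keep the other oscillators small. For a small $\mu>0$, introduce $\rho\in\mathbb R$ and $w\in\mathbb C^d$ by

$$z_0=(1+\mu\rho)e^{\mathrm i\theta},\qquad z_h=\mu w_he^{\mathrm i\nu_h\theta}\quad(h\ge1).$$

For bounded $(\rho,w)$,

$$\arg\psi=\theta+O(\mu),\qquad \frac{|\psi|-1}{\mu}=\Delta+O(\mu), \tag{10}$$

where

$$\Delta=\rho+\sum_{h=1}^d\operatorname{Re}\big(G_h(\theta)\,\bar w_he^{-\mathrm i\nu_h\theta}\big),\qquad G_h(\theta)=\cos\theta+\mathrm i\nu_h\sin\theta.$$

In these coordinates, (9) becomes

$$\dot\theta=1+\frac{\operatorname{Im}(\beta_0e^{-\mathrm i\theta})}{1+\mu\rho}\,u,\qquad
\dot\rho=\operatorname{Re}(\beta_0e^{-\mathrm i\theta})\frac u\mu,\qquad
\dot w_h=\beta_he^{-\mathrm i\nu_h\theta}\frac u\mu-\mathrm i\nu_h(\dot\theta-1)w_h. \tag{11}$$

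### 4.3. Choosing the resonances

By (10), the nonlinear feedback observes only the phase $\theta$ and the single number $\Delta$. The next lemma shows that, on average, this is enough to drive each amplitude separately.

**Lemma 5.** *Let $K\in\mathbb R$. There are $\kappa_1,\dots,\kappa_d\in\mathbb C$ and a smooth real function $\Phi$, $2\pi$-periodic in its first argument, such that*

$$\Xi=\Phi(\theta,\Delta)+\sum_{h=1}^d\operatorname{Re}(\kappa_hw_he^{\mathrm i\nu_h\theta})$$

*satisfies, for all $(\rho,w)$ and $h=1,\dots,d$,*

$$\big\langle\operatorname{Re}(\beta_0e^{-\mathrm i\theta})\,\Xi\big\rangle=-\rho,\qquad
\big\langle\beta_he^{-\mathrm i\nu_h\theta}\,\Xi\big\rangle=X_h(\bar w)+K(\bar w_h-w_h). \tag{12}$$

*Proof.* Write $\nu=(\nu_1,\dots,\nu_d)$, and let $\mathbf 1_h$ be the $h$th unit vector. If $m'\in\mathbb Z^d$ is nonzero and all $|m'_h|\le2D+2$, then $m'\cdot\nu$ is a nonzero multiple of $2D+3$. The product of $e^{\mathrm i(m'\cdot\nu)\theta}$ with any trigonometric polynomial of degree at most $2D+1$ then has mean zero. All the terms below satisfy these two bounds, so only those with $m'=0$ contribute.

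For $m\in\mathbb N^d$ with $1\le\|m\|_1\le D+1$, consider

$$\Phi_m=2\operatorname{Re}\big(C_m(\theta)e^{\mathrm i(m\cdot\nu)\theta}\big)\,\Delta^{\|m\|_1-1},$$

where $C_m$ is a complex trigonometric polynomial of degree at most $D$. The first factor carries the index $\pm m$. Each of the $\|m\|_1-1$ factors $\Delta$ changes the index by $0$ or by some $\pm\mathbf 1_h$. They cannot cancel it, so $\Phi_m$ contributes nothing to the first mean in (12).

In the second mean there is an additional index $-\mathbf 1_h$. Cancellation requires the index $+m$, requires $m_h\ge1$, and requires every factor $\Delta$ to supply a term $\frac12G_l\bar w_le^{-\mathrm i\nu_l\theta}$. In multi-index notation, the contribution is then

$$\beta_h\,\frac{(\|m\|_1-1)!}{2^{\|m\|_1-1}\,(m-\mathbf 1_h)!}\;\big\langle C_mG^{m-\mathbf 1_h}\big\rangle\;\bar w^{\,m-\mathbf 1_h}. \tag{13}$$

For fixed $m$, the functions $G^{m-\mathbf 1_h}$ with $m_h\ge1$ are linearly independent. Indeed, multiplying them by $\cos\theta/G^m$ gives $1/(1+\mathrm i\nu_h\tan\theta)$, and these rational functions of $\tan\theta$ have distinct poles. The $G^{m-\mathbf 1_h}$ are trigonometric polynomials of degree at most $D$, and the pairing $(C,G)\mapsto\langle CG\rangle$ is nondegenerate on that space. We can therefore choose $C_m$ to give arbitrary values to the coefficients in (13), simultaneously for all such $h$.

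Each monomial of degree at most $D$ in equation $h$ corresponds to exactly one $m$. So we can make $\sum_m\Phi_m$ contribute $X_h(\bar w)+K\bar w_h$ for every $h$.

Finally, let

$$\Phi=\sum_m\Phi_m-\frac{2}{|\beta_0|^2}\operatorname{Re}(\beta_0e^{-\mathrm i\theta})\,\Delta.$$

The last term contributes $-\rho$ to the first mean, and a constant multiple of $w_h$ to the second. The sum involving the $\kappa_h$ contributes nothing to the first mean, and $\beta_h\kappa_hw_h/2$ to the second. Choose $\kappa_h$ so that the total coefficient of $w_h$ is $-K$. ∎

### 4.4. Proof of Theorem 1(ii)

*The averaged system.* Since $X$ has real coefficients, there is $K>0$ with $|\operatorname{Im}X(\bar w)|\le K|\operatorname{Im}w|$ for $|w|\le2$. Consider

$$\rho'=-\rho,\qquad w'=X(\bar w)+K(\bar w-w). \tag{14}$$

For $|w|\le2$ it satisfies

$$\operatorname{Im}w\cdot\operatorname{Im}w'\le-K|\operatorname{Im}w|^2,\qquad \operatorname{Re}w'=X(\operatorname{Re}w)+O(|\operatorname{Im}w|).$$

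For small $\eta'>0$, the field (14) therefore points strictly inward on each face of

$$\mathcal W=\{|\rho|\le1,\ |\operatorname{Re}w|\le1,\ |\operatorname{Im}w|\le\eta'\}.$$

Its time-one map sends $\mathcal W$ to a compact subset of the interior of $\mathcal W$. By Gronwall's inequality, we may take $\eta'$ so small that solutions starting in $\mathcal W$ satisfy $|\operatorname{Re}w(t)-\phi_t(\operatorname{Re}w(0))|<\eta/2$ on $[0,1]$.

Let $\mathcal W'=\{|\rho|\le2,\ |w|\le2\}$. Fix $R$ such that $|v|<R$ whenever $(\rho,w)\in\mathcal W'$ and $\mu\le1/4$.

*The market.* Take $\Phi$ and $\kappa_h$ from Lemma 5. By the Weierstrass theorem, for each small $\mu$ there is a real polynomial $P$ in $(\operatorname{Re}\psi,\operatorname{Im}\psi)$, vanishing at $\psi=0$, such that

$$\Big|P-\mu\,\Phi\Big(\arg\psi,\frac{|\psi|-1}{\mu}\Big)\Big|\le\mu^2\qquad\text{for }\tfrac12\le|\psi|\le2.$$

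Now $P$ is a polynomial in $(v_1,g\cdot v)$, and $\sum_{h\ge1}\operatorname{Re}(\kappa_hz_h)$ is linear in $v$. Their sum has the form $\sum_jP_j(v_j,g\cdot v)$ with $P_j(0,0)=0$. Apply Proposition 4 to these polynomials, with $\delta$ small enough for the invariance of (5) shown in Section 4.1. The resulting market has exactly one equilibrium.

Let $U$ be the set of prices $\pi$ that represent $v(\pi)$ and have $(\rho,w)\in\mathcal W$. It is compact and has nonempty interior.

*Averaging.* Consider a trajectory starting in $U$. While $(\rho,w)\in\mathcal W'$, condition (5) persists, and (6) and (10) give

$$u=\varepsilon\mu\big(\Xi+O(\mu)+O_\mu(\varepsilon)\big).$$

Here only the constant in $O_\mu$ depends on $\mu$. By (11),

$$\dot\theta=1+O_\mu(\varepsilon),\qquad \frac d{dt}(\rho,w)=\varepsilon\big(H(\theta,\rho,w)+O(\mu)+O_\mu(\varepsilon)\big),$$

where the components of $H$ are the expressions averaged in (12). Thus $\langle H\rangle$ is the field (14).

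Let $\Theta$ be a smooth periodic primitive in $\theta$ of $H-\langle H\rangle$. Then

$$\frac d{dt}\big((\rho,w)-\varepsilon\Theta\big)=\varepsilon\big(\langle H\rangle(\rho,w)+O(\mu)+O_\mu(\varepsilon)\big).$$

By Gronwall's inequality, for $0\le t\le1$ the point $(\rho,w)(t/\varepsilon)$ stays within $O(\mu)+O_\mu(\varepsilon)$ of the solution of (14) with the same initial value, until it leaves $\mathcal W'$. The bound is uniform over all trajectories starting in $U$.

Choose $\mu$ small, and then $\varepsilon$ small. No exit from $\mathcal W'$ occurs, the error is less than $\eta/2$, and $(\rho,w)(1/\varepsilon)$ is interior to $\mathcal W$. Since (5) is strict at positive times, $\pi(1/\varepsilon)$ is interior to $U$. Moreover $1/2<|z_0|<2$, the angle $\theta$ increases by more than $2\pi$, and prices and quantities are positive by Proposition 4.

Definition 1 is therefore satisfied by the coordinates $(z_0,z_1/\mu,\dots,z_d/\mu)$, for which $q=\operatorname{Re}w$. ∎

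The failure carries over to the algorithm that discretizes (4).

**Corollary 6.** *Consider a market given by Theorem 1(ii). For all sufficiently close market data on the same set $\Omega$, and all sufficiently small steps $\tau>0$, the iteration*

$$\pi_i\leftarrow\pi_i+\tau k(a_i)\big(b_i-a_i\pi_i-x(\pi)\big),\qquad i\in\Omega,$$

*keeps prices positive and fails to converge from every starting point in $U$.*

*Proof.* The right-hand side of (4) is jointly continuous in prices and data, and has locally uniform linear growth. Let the steps tend to zero and the data tend to the given data. By the Arzelà–Ascoli theorem, any sequence of interpolated iterations starting in $U$ has a subsequence converging locally uniformly to a trajectory starting in $U$.

Conditions (a) and (c) are open. They therefore hold for all close data and small steps, with $1/\varepsilon$ rounded up to a multiple of $\tau$. Repeating this on successive intervals, $z_0$ turns forever in the annulus $1/2<|z_0|<2$. ∎

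## 5. A market without stable equilibrium

Theorem 1 does not say that the equilibrium is unstable. We show here that this can happen with three scenarios.

Take three equally likely scenarios, equal speeds $k\equiv1$, and

$$\mathbb F[Z]=\mathbb E Z-\mathbb E(\mathbb EZ-Z)^+.$$

This measure is admissible, with the densities $1-\alpha+\mathbf 1_{(0,\alpha)}$, $0<\alpha<1$. Let

$$c=9,\qquad(c_i)=(\tfrac12,2,5),\qquad(V_i)=(43,35,38),\qquad(r_i)=(2,2,2).$$

**Proposition 7.** *The only equilibrium of this market is $\pi^*=(8,16,25)$, and it is unstable.*

*Proof.* The slopes are $(\frac52,1,\frac7{10})$. An equilibrium with $x=\frac32+t$ has prices $\pi=(8-\frac25t,\ 16-t,\ 25-\frac{10}7t)$. By (3), $9x\le25$ if $t>0$, and $9x\ge8$ if $t<0$. Hence $-1<t<\frac32$. On this interval,

$$Z_1=76+t-\tfrac6{25}t^2\;<\;Z_2=88+\tfrac{13}2t-\tfrac34t^2\;<\;Z_3=100+\tfrac{110}7t-\tfrac{60}{49}t^2.$$

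The quantity

$$Z_1-2Z_2+Z_3=\tfrac{26}7t+\tfrac{87}{2450}t^2$$

has the sign of $t$. So the worst-case measure is $Q^-=(4,4,1)/9$ for $t>0$ and $Q^+=(5,2,2)/9$ for $t<0$. At $t=0$ every convex combination of the two is a worst-case measure. We have

$$Q^-\cdot\pi^*=\tfrac{121}9<\tfrac{27}2<\tfrac{122}9=Q^+\cdot\pi^*. \tag{15}$$

Thus (3) holds at $t=0$. It fails elsewhere, since $9x>Q^-\cdot\pi$ for $t>0$ and $9x<Q^+\cdot\pi$ for $t<0$.

The inequalities (15) are strict, so near $\pi^*$ the response $x(\pi)$ is the solution of $Z_1-2Z_2+Z_3=0$. Implicit differentiation gives $\nabla x(\pi^*)=(-\frac{35}2,19,-\frac{13}2)$. The Jacobian of (4) at $\pi^*$ has characteristic polynomial

$$s^3-\tfrac45s^2+\tfrac{53}4s+\tfrac{13}2.$$

Its roots sum to $4/5$, so one of them has positive real part. ∎

We close with two remarks on the scope of the results.

**Remark 3.** In this example, discarding the equilibria that are unstable under equal speeds leaves none. With $k(a)=1/a$, the same equilibrium attracts every trajectory, by Proposition 3. A stability test therefore depends on the speeds as well as on the market.

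**Remark 4.** Theorem 1(ii) gives an approximation on each time window, and does not assert a conjugacy. Its markets have many scenarios and small oscillations, and nothing is claimed about starting points outside $U$. Risk measures with unbounded densities, such as the worst case, are covered by Proposition 3 but not by Theorem 1(ii). Proposition 3 relies on first-stage output entering all scenarios through one scalar.

## Appendix A. Construction of the markets

We prove Proposition 4, with $\mathbb F$ admissible and different from the expectation. We first show that on rare scenarios $\mathbb F$ behaves like a sum of functions with one kink each. We then use these kinks to prescribe the producer's objective.

### A.1. Risk measures on rare scenarios

Given positive numbers $\omega_1,\dots,\omega_L,A,B,T$ and a small $\delta>0$, let $Y(\zeta)$ take the values $\zeta_1,\dots,\zeta_L,-T,T$ with probabilities $\delta\omega_1,\dots,\delta\omega_L,\delta A,\delta B$, and the value $0$ otherwise. Define the concave function

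$$f_\delta(\zeta)=\frac{\mathbb F[Y(\zeta)]-\mathbb F[Y(0)]}{\delta}.$$

**Lemma 8.** *There are $A,B>0$ and $\underline m<\overline m$, depending only on $\mathbb F$, such that the following holds for all weights $\omega_l$.*

*(i) Along a sequence $\delta\to0$, one can choose $T=T_\delta$ with $\delta T_\delta\to0$ so that $f_\delta$ converges locally uniformly to*

$$f(\zeta)=\sum_l\omega_l\big(\underline m\,\zeta_l-(\overline m-\underline m)\,\zeta_l^-\big).$$

*(ii) If no coordinate of $\zeta^0$ vanishes, there are points $\zeta^\delta\to\zeta^0$ at which $f_\delta$ is differentiable, with gradients $\varphi^\delta\to\nabla f(\zeta^0)$, such that*

$$|\varphi-\varphi^\delta|\le o(1)\,|\zeta-\zeta^\delta|, \tag{16}$$

*uniformly for $\zeta$ in a fixed neighbourhood of $\zeta^0$ and $\varphi\in\partial f_\delta(\zeta)$.*

*Proof.* (i) For $\alpha,\beta\ge0$, put

$$\Psi(\alpha,\beta)=\inf_{\sigma\in\mathcal S}\big\{\sigma(1-)\beta-\sigma(0+)\alpha\big\}.$$

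This function is finite, concave and positively homogeneous. Choose a point $(A,B)$ of differentiability with $A,B>0$, and write the gradient there as $(-\overline m,\underline m)$.

Since $\sigma(0+)\ge1\ge\sigma(1-)$, we have $\overline m\ge1\ge\underline m$. Some $\sigma$ has $\sigma(0+)>1$, because $\mathbb F$ is not the expectation. Hence $\underline mB-\overline mA=\Psi(A,B)<B-A$, and so $\underline m<\overline m$.

Fix $T$ and $\zeta$, and put $\alpha=TA+\sum_l\omega_l\zeta_l^-$ and $\beta=TB+\sum_l\omega_l\zeta_l^+$. The negative and positive parts of the quantile function of $Y(\zeta)$ have integrals $\delta\alpha$ and $\delta\beta$. They are supported within $O(\delta)$ of $0$ and of $1$, respectively. For each $\sigma$, the integral in (1) divided by $\delta$ is therefore at least $\sigma(1-)\beta-\sigma(0+)\alpha$, and tends to this number as $\delta\to0$. It follows that

$$f_\delta(\zeta)\longrightarrow\Psi(\alpha,\beta)-\Psi(TA,TB).$$

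By homogeneity and differentiability at $(A,B)$, the right-hand side tends to $f(\zeta)$ as $T\to\infty$. By (2), all these functions of $\zeta$ share a Lipschitz constant, so both limits are locally uniform. A diagonal choice proves (i).

(ii) Take a closed ball centred at $\zeta^0$ on which $f$ is affine. Choose $\eta_\delta>0$ tending to zero so slowly that $\sup|f_\delta-f|=o(\eta_\delta)$ on this ball. Let $\zeta^\delta$ minimize $f_\delta-f+\eta_\delta|\cdot-\zeta^0|^2$ on the ball. Then $\zeta^\delta\to\zeta^0$. Put

$$\varphi^\delta=\nabla f(\zeta^0)-2\eta_\delta(\zeta^\delta-\zeta^0),\qquad h(\zeta)=f_\delta(\zeta)-f_\delta(\zeta^\delta)-\varphi^\delta\cdot(\zeta-\zeta^\delta).$$

Minimality gives $h(\zeta)\ge-\eta_\delta|\zeta-\zeta^\delta|^2$ on the ball. Since $h$ is concave and vanishes at $\zeta^\delta$, its only supergradient there is $0$. Thus $\nabla f_\delta(\zeta^\delta)=\varphi^\delta$ and $h\le0$.

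Now let $\zeta$ be near $\zeta^0$, let $t=|\zeta-\zeta^\delta|>0$, and let $\varphi\in\partial f_\delta(\zeta)$. For every vector $e$ of length $t$,

$$-4\eta_\delta t^2\le h(\zeta+e)\le h(\zeta)+(\varphi-\varphi^\delta)\cdot e\le(\varphi-\varphi^\delta)\cdot e.$$

Hence $|\varphi-\varphi^\delta|\le4\eta_\delta t$. ∎

### A.2. Prescribing the producer's problem

For $\xi\in\mathbb R$, define $v^\xi\in\mathbb R^n$ by $v_j^\xi=-\xi/\bar a_j$. These are the rescaled price changes that clear the groups when $x=1+\delta\xi$.

**Lemma 9.** *There is $\bar\alpha>0$, depending only on the $\bar a_j$, with the following property. Let*

$$\Gamma(\xi,v)=\frac{\xi^2}2+\sum_l\gamma_l(v_{j_l}+\alpha_l\xi)$$

*be a finite sum with $|\alpha_l|\le\bar\alpha$ and $0\le j_l\le n$, in which each of the indices $1,\dots,n$ occurs. Assume that each $\gamma_l$ is convex, piecewise linear with finitely many pieces, zero near $0$, and not identically zero. Assume also that*

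$$0\notin\partial_\xi\Gamma(\xi,v)\big|_{v=v^\xi}\qquad\text{for all }\xi\ne0. \tag{17}$$

*Then there are $\delta$-markets, along a sequence $\delta\to0$, such that for each $R$,*

$$\xi(\pi)-\arg\min\Gamma(\cdot,v)\longrightarrow0$$

*uniformly over $|v|\le R$ and $\pi$ representing $v$. For small $\delta$, prices and quantities at all these $\pi$ are positive.*

*Proof.* **Step 1: the objective as a sum of kinks.** Choose $c_0>0$ with $1/c_0<\min_j\bar a_j$. For $(s,t)$ near the origin, put

$$\hat c(s,t)=\frac{(1+s)^2}{1/c_0-2s+2t},\qquad y(s)=1+\frac{1+s}{\hat c(s,0)}.$$

At price $1+s$ and $x=1$, a scenario with recourse cost $\hat c(s,t)$ has $Z_i=1+1/(2c_0)+t$. For $s$ in a small closed interval around $0$, we have $0<1/\hat c(s,0)<\min_j\bar a_j$. On that interval, the values of $s/y(s)$ cover some $[-\bar\alpha,\bar\alpha]$.

Each $\gamma_l(t)$ is an affine function plus a positive combination of functions $(t-t_0)^-$ with $t_0\ne0$. Relabel all these kinks by $l=1,\dots,L$, and choose $s_l$ with $s_l/y(s_l)=\alpha_l$. Up to an affine function, $\Gamma$ then equals

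$$\frac{\xi^2}2+(\overline m-\underline m)\sum_l\omega_l\,\zeta_l(\xi,v)^-,\qquad \zeta_l(\xi,v)=\zeta_l^0+s_l\xi+y(s_l)v_{j_l},$$

for some $\omega_l>0$ and $\zeta_l^0\ne0$. Apply Lemma 8 to these weights and to $\zeta^0$. We have

$$\Gamma(\xi,v)=\frac{\xi^2}2-f(\zeta(\xi,v))+f(\zeta^0)+\nabla f(\zeta^0)\cdot\big(\zeta(\xi,v)-\zeta^0\big), \tag{18}$$

because the two sides differ by an affine function and agree near the origin.

**Step 2: the market.** Use the following scenarios.

| Scenario | Probability | $\pi_i^*$ | $c_i$ | Group |
|---|---|---|---|---|
| $l=1,\dots,L$ | $\delta\omega_l$ | $1+s_l$ | $\hat c(s_l,\delta\zeta_l^\delta)$ | $j_l$ |
| $-$ | $\delta A$ | $1$ | $\hat c(0,-\delta T_\delta)$ | $0$ |
| $+$ | $\delta B$ | $1$ | $\hat c(0,\delta T_\delta)$ | $0$ |
| $o$ | the remainder | $1$ | $c_0$ | $0$ |

The group determines the slope $a_i$. With $s=(s_l)$, set

$$\frac1{r_i}=a_i-\frac1{c_i},\qquad V_i=r_i(a_i\pi_i^*+1),\qquad c=1+\delta\,s\cdot\varphi^\delta.$$

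For small $\delta$ all these data are positive. Excess demand in scenario $i$ is $-a_i(\pi_i-\pi_i^*)-(x-1)$.

At $(\pi^*,1)$, the variable $(Z-Z_o)/\delta$ is $Y(\zeta^\delta)$. For any worst-case measure $Q$, the vector $(Q_l/\delta)_{l\le L}$ is a supergradient of $f_\delta$ at $\zeta^\delta$, and so equals $\varphi^\delta$. Hence $Q\cdot\pi^*=c$. By (3), $x(\pi^*)=1$, and $\pi^*$ is an equilibrium.

**Step 3: the response.** Let $\pi$ represent $v$ and let $x=1+\delta\xi$, with $v$ and $\xi$ bounded. Taylor expansion gives, uniformly,

$$\frac{Z_l-Z_o}\delta=\zeta_l(\xi,v)+o(1),\qquad\frac{Z_\pm-Z_o}\delta=\pm T_\delta+o(1).$$

These scenarios have total probability $O(\delta)$. Translation equivariance, homogeneity, (2) and Lemma 8 therefore give

$$\mathbb F[Z]=Z_o+\delta\,\mathbb F[Y(0)]+\delta^2\big(f(\zeta(\xi,v))+o(1)\big).$$

Since $\pi_o=1+O(\delta^{3/2})$, the part of $Z_o-cx^2/2$ that depends on $\xi$ is

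$$\delta\xi(\pi_o-c)-\frac{c\delta^2\xi^2}2=\delta^2\Big(-\xi\,s\cdot\nabla f(\zeta^0)-\frac{\xi^2}2+o(1)\Big).$$

By (18), the producer's objective is $\delta^2(-\Gamma(\xi,v)+o(1))$, up to terms independent of $\xi$. The objective is concave, and $\Gamma(\cdot,v)$ is strongly convex with modulus $1$ and has bounded minimizers. So the maximizers converge uniformly, as claimed.

Prices and quantities differ by $o(1)$ from their values at $\pi^*$. Those values are positive and bounded away from zero.

**Step 4: uniqueness.** Consider an equilibrium with $x=1+\delta\xi$. Its prices are $\pi_i=\pi_i^*-\delta\xi/a_i$. Take $Q$ as in (3), and put $\varphi_l=Q_l/\delta$ for $l\le L$. Then (3) reads

$$\Big(c+\sum_i\frac{Q_i}{a_i}\Big)\xi=s\cdot(\varphi-\varphi^\delta). \tag{19}$$

By (2), $\varphi$ is bounded and the coefficient of $\xi$ is $1+O(\delta)$. Thus $\xi$ is bounded independently of $\delta$.

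The scenarios $o,+,-$ have the same price $\pi_o=1-\delta^2\xi$, so $Z_\pm-Z_o=\pm\delta T_\delta\pi_o^2$. Hence $(Z-Z_o)/(\delta\pi_o^2)=Y(\zeta)$ for a vector $\zeta$ with

$$|\zeta-\zeta^\delta|=O(|\xi|),\qquad\zeta=\zeta(\xi,v^\xi)+o(1).$$

Worst-case measures are unchanged by translation and positive scaling, so $\varphi\in\partial f_\delta(\zeta)$.

Suppose that equilibria with $\xi\ne0$ exist for arbitrarily small $\delta$. Pass to a subsequence along which $\xi$ and $\varphi$ converge.

* If $\xi\to0$, then (16) and (19) give $|\xi|\le o(1)|\xi|$, which is impossible.
* If $\xi\to\bar\xi\ne0$, then the limit $\bar\varphi$ is a supergradient of $f$ at $\zeta(\bar\xi,v^{\bar\xi})$. Equation (19) gives $\bar\xi=s\cdot(\bar\varphi-\nabla f(\zeta^0))$. By (18), this contradicts (17).

So $\pi^*$ is the only equilibrium for small $\delta$. ∎

**Remark 5.** Uniqueness also holds when markets clear by complementarity, as in [7]. Equilibrium prices are then $(\pi_i^*-\delta\xi/a_i)^+$, and truncation can occur only if $\xi>0$. In that case $\pi\le\pi^*$, so (3) gives $c\xi\le s\cdot(\varphi-\varphi^\delta)$. Thus $\xi$ is bounded, and no truncation occurs for small $\delta$.

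### A.3. Proof of Proposition 4

We first build a smooth objective with the desired minimizer, and then make it piecewise linear.

*A smooth objective.* Put $\tilde P_j(v_j,\xi)=\int_0^\xi P_j(v_j,\xi')\,d\xi'$. These polynomials have no terms of degree less than two. Let $N\ge1$ exceed all their degrees.

For each $j$, choose distinct numbers $\tau_{j1},\dots,\tau_{jN}$ with sum $-g_j$, and let $S=\sum_{j,l}\tau_{jl}^2$. Fix $t>0$ so small that $tS<1$ and that all $\alpha_{jl}=t\tau_{jl}$ lie in $[-\bar\alpha,\bar\alpha]$. Put $W=1/(t-t^2S)$, so that $1+W\sum_{j,l}\alpha_{jl}^2=Wt$.

For each $e<N$, the powers $(v_j+\alpha_{jl}\xi)^e$, $l=1,\dots,N$, span the homogeneous polynomials of degree $e$ in $(v_j,\xi)$, by the Vandermonde determinant. Hence

$$\tilde P_j(v_j,\xi)=\sum_lp_{jl}(v_j+\alpha_{jl}\xi)$$

for univariate polynomials $p_{jl}$ with no terms of degree less than two. Define

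$$\tilde\gamma_{jl}(u)=W\Big(\frac{u^2}2-\varepsilon t\,p_{jl}(u)\Big),\qquad\tilde\Gamma(\xi,v)=\frac{\xi^2}2+\sum_{j,l}\tilde\gamma_{jl}(v_j+\alpha_{jl}\xi).$$

Then

$$\partial_\xi\tilde\Gamma=Wt\Big(\xi-g\cdot v-\varepsilon\sum_jP_j(v_j,\xi)\Big). \tag{20}$$

*A piecewise linear objective.* Let $R'=R|g|+1$. Take a compact interval $I$, with $0$ in its interior, that contains every $v_j+\alpha_{jl}\xi$ for which $|\xi|\le R'$ and either $|v|\le R$ or $v=v^\xi$.

For small $\varepsilon$, each $\tilde\gamma_{jl}'$ is increasing on $I$ and vanishes at $0$. Choose convex piecewise linear functions $\gamma_{jl}$, with finitely many pieces and zero near $0$, whose subgradients on $I$ are within $\varepsilon^3$ of $\tilde\gamma_{jl}'$. For small $\varepsilon$ none of them is identically zero. Set

$$\Gamma(\xi,v)=\frac{\xi^2}2+\sum_{j,l}\gamma_{jl}(v_j+\alpha_{jl}\xi)+\varepsilon^2(|\xi|-\xi_0)^++W'(|\xi|-R')^+.$$

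Here $\xi_0\in(0,R')$ is so small that every $\gamma_{jl}$ vanishes near $v_j^\xi+\alpha_{jl}\xi$ when $|\xi|\le\xi_0$. The constant $W'$ exceeds the Lipschitz constant in $\xi$ of the sum over $j,l$. The last two terms are convex functions of $v_0+\bar\alpha\xi$, so $\Gamma$ has the form required in Lemma 9.

*Verification of (17).* At $v=v^\xi$, every element of $\partial_\xi\Gamma$ has the sign of $\xi$:

* If $0<|\xi|\le\xi_0$, the $\gamma_{jl}$ contribute nothing.
* If $\xi_0<|\xi|\le R'$, the bracket in (20) equals $(1+\sum_jg_j/\bar a_j)\xi+O(\varepsilon|\xi|)$, which has the sign of $\xi$. The approximation error is $O(\varepsilon^3)$ and is dominated by the term $\varepsilon^2\operatorname{sign}\xi$.
* If $|\xi|>R'$, the term $W'\operatorname{sign}\xi$ dominates the contribution of the $\gamma_{jl}$.

*The minimizer.* Let $|v|\le R$ and $\hat\xi=g\cdot v+\varepsilon\sum_jP_j(v_j,g\cdot v)$. For $|\xi|<R'$, the elements of $\partial_\xi\Gamma$ differ from (20) by $O(\varepsilon^2)$. So there is a constant $C'$, independent of $\varepsilon$ and $v$, such that for small $\varepsilon$ they are negative at $\hat\xi-C'\varepsilon^2$ and positive at $\hat\xi+C'\varepsilon^2$. The minimizer of $\Gamma(\cdot,v)$ lies between these two points.

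Lemma 9 now gives (6) with $C=C'+1$, together with the positivity of prices and quantities, for all sufficiently small $\delta$ in its sequence. ∎
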